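# A Short Proof of Asymptotic Normality for the Mean Matrix Test in High-Dimensional Transposable Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The test of Touloumis, Tavaré and Marioni for the mean matrix of transposable data is calibrated by a central limit theorem for an unbiased estimator of a squared distance. Existing proofs of such theorems rely on a martingale central limit theorem, a comparison with a Gaussian quadratic form, or Stein's method. We give a short proof that needs none of these. When one subject is added to the sample, the conditional variance of the change in the statistic is a statistic of the same form, up to a sum of independent terms. The formula for the variance of the statistic therefore controls this conditional variance as well, and the elementary characteristic function argument for independent summands applies. The proof treats all mean matrices at once and uses only four moments.

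***Keywords*** — Central limit theorem; Characteristic function; High-dimensional transposable data; Mean matrix; U-statistic.

## 1 Introduction

In a study that measures many genes in several tissues, each subject contributes a matrix whose entries may be dependent along both rows and columns. Allen and Tibshirani (2010) call such data transposable. A basic question is whether prespecified groups of tissues share a mean expression profile, and it usually has to be answered with far fewer subjects than genes.

More formally, let $\mathbf X_1,\ldots,\mathbf X_N$ be independent and identically distributed (i.i.d.) $r\times c$ random matrices with mean $\mathbf M$. Split the columns into consecutive groups of sizes $c_1,\ldots,c_g$, not all equal to one. Let $\mathbf P$ be the block diagonal projection matrix with blocks $\mathbf I_{c_q}-\mathbf J_{c_q}/c_q$, where $\mathbf I_s$ and $\mathbf J_s$ are the $s\times s$ identity and all-ones matrices. Equality of the mean columns within each group is then the null hypothesis in

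$$\mathrm H_0:\mathbf{MP}=\mathbf 0\quad\text{vs.}\quad \mathrm H_1:\mathbf{MP}\neq\mathbf 0. \tag{1}$$

Building on Bai and Saranadasa (1996) and Chen and Qin (2010), Touloumis et al. (2015) test (1) with

$$G_N=\frac1{N(N-1)}\sum_{i\ne j}\operatorname{tr}(\mathbf X_i^T\mathbf X_j\mathbf P), \tag{2}$$

which is unbiased for $\operatorname{tr}(\mathbf M^T\mathbf M\mathbf P)$. Their main theorem states that $G_N$ is asymptotically normal.

The usual proof of a result of this kind splits the statistic into a linear and a quadratic part, assumes that one of them is negligible, and applies a martingale central limit theorem to the quadratic part (Chen and Qin, 2010; see also Hall, 1984, and Peng and Schick, 2018). This route is still in use (Feng, 2026). A second route replaces the observations by Gaussian vectors and then studies the resulting quadratic form (Xu et al., 2014; Wang and Xu, 2022; Huang et al., 2023).

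Our contribution is a direct proof that rests on one algebraic identity. The standardized statistic is a polynomial determined by a matrix $\mathbf A$ and a vector $\mathbf b$. The conditional variance of each of its increments contains the same polynomial, with $(\mathbf A,\mathbf b)$ replaced by $(\mathbf A^2,\mathbf{Ab})$. This replacement multiplies the standard deviation by at most the largest eigenvalue of $\mathbf A$. Each conditional variance is therefore nearly constant, and the increments can be handled as if they were independent. Beyond elementary inequalities, the only result we quote is Lévy's continuity theorem.

Section 2 gives the model, the theorem and some consequences. Section 3 compares the argument with earlier ones and identifies the ideas borrowed from them, and Section 4 concludes. The complete proof is in Appendix A.

## 2 Limiting Distribution of the Test Statistic

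We work with the nonparametric model of Touloumis et al. (2015),

$$\operatorname{vec}(\mathbf X_i)=\operatorname{vec}(\mathbf M)+\boldsymbol\Sigma^{1/2}\mathbf z_i,\qquad i=1,\ldots,N, \tag{3}$$

where

1. $\boldsymbol\Sigma$ is a positive-definite matrix of order $rc$ with symmetric square root $\boldsymbol\Sigma^{1/2}$,
2. $\mathbf z_1,\ldots,\mathbf z_N$ are i.i.d. random vectors,
3. each coordinate of $\mathbf z_i$ has mean $0$, variance $1$, fourth moment $3+B$ for a constant $B>-2$, and a finite eighth moment,
4. mixed moments of distinct coordinates of $\mathbf z_i$, of total order at most eight, factorize as they would under independence.

Everything except $B$ may depend on $N$, and limits are taken as $N\to\infty$ and $rc=r(N)c(N)\to\infty$. Put

$$\mathbf m=\operatorname{vec}(\mathbf{MP}),\qquad \boldsymbol\Omega=(\mathbf P\otimes\mathbf I_r)\boldsymbol\Sigma(\mathbf P\otimes\mathbf I_r).$$

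Since $\mathbf P$ is a nonzero projection, $\boldsymbol\Omega\ne\mathbf 0$ and $\operatorname{tr}(\boldsymbol\Omega^k)=\operatorname{tr}([\boldsymbol\Sigma(\mathbf P\otimes\mathbf I_r)]^k)$ for $k\geq1$. The variance of $G_N$, which is rederived in the course of the proof, is

$$\sigma_N^2=\operatorname{Var}[G_N]=\frac{2\operatorname{tr}(\boldsymbol\Omega^2)}{N(N-1)}+\frac4N\,\mathbf m^T\boldsymbol\Sigma\mathbf m>0 .$$

Touloumis et al. (2015) assume

$$\operatorname{tr}(\boldsymbol\Omega^4)=o\{\operatorname{tr}^2(\boldsymbol\Omega^2)\}, \tag{4}$$

together with either

$$\mathbf m^T\boldsymbol\Sigma\mathbf m=o\{\operatorname{tr}(\boldsymbol\Omega^2)/N\} \tag{5}$$

or

$$\operatorname{tr}(\boldsymbol\Omega^2)/N=o\{\mathbf m^T\boldsymbol\Sigma\mathbf m\}. \tag{6}$$

Their Theorem 1 is contained in the following statement, in which $\leadsto$ stands for convergence in distribution.

**Theorem 1.** *Under model (3), if condition (4) or condition (6) holds, then*

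$$\frac{G_N-\operatorname{tr}(\mathbf M^T\mathbf M\mathbf P)}{\sqrt{\operatorname{Var}[G_N]}}\leadsto \mathrm N(0,1).$$

*In particular, under condition (4) and $\mathrm H_0$ in (1),*

$$\frac{G_N}{\sqrt{2\operatorname{tr}(\boldsymbol\Omega^2)/[N(N-1)]}}\leadsto\mathrm N(0,1).$$

### 2.1 Remarks

Condition (5) is never used. Under (4) the mean matrices are arbitrary, so the two terms of $\sigma_N^2$ may be of the same order.

The proof also gives a finite-sample bound. By (A.4) and (A.8), the characteristic function of the standardized statistic at $t$ differs from $e^{-t^2/2}$ by at most

$$C\,(t^2+|t|^3)\left[\left\{\frac{\operatorname{tr}(\boldsymbol\Omega^4)}{\operatorname{tr}^2(\boldsymbol\Omega^2)}\right\}^{1/4}+\frac1{\sqrt N}\right],$$

where $C$ depends only on $B$.

### 2.2 Asymptotic power

Let $\sigma_{0N}^2=2\operatorname{tr}(\boldsymbol\Omega^2)/[N(N-1)]$, let $\Phi$ be the standard normal distribution function, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. Because $\Phi$ is continuous, the distribution functions in Theorem 1 converge uniformly. Hence, under (4) or (6),

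$$\Pr(G_N\ge z_\alpha\sigma_{0N})=\Phi\left(\frac{\operatorname{tr}(\mathbf M^T\mathbf M\mathbf P)-z_\alpha\sigma_{0N}}{\sigma_N}\right)+o(1).$$

Since $\sigma_{0N}\le\sigma_N$, this remains true when $\sigma_{0N}$ on the left is replaced by any ratio-consistent estimator. Conditions (5) and (6) are the extreme cases $\sigma_{0N}/\sigma_N\to1$ and $\sigma_{0N}/\sigma_N\to0$.

### 2.3 Class of distributions under consideration

The proof uses items 3 and 4 of model (3) only through the following facts: $\mathbf z_i$ has mean zero and identity covariance matrix, and for some constant $K\geq 3$,

$$\mathrm E[(\mathbf a^T\mathbf z_i)^4]\le K(\mathbf a^T\mathbf a)^2\quad\text{for every vector }\mathbf a. \tag{7}$$

Theorem 1 therefore holds for all such distributions. One example outside model (3) is the standardized multivariate $t$ distribution with a fixed number $\nu>4$ of degrees of freedom, for which $K=3(\nu-2)/(\nu-4)$. An equivalent condition, stated for quadratic forms, is Assumption 2 of Wang and Xu (2022).

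## 3 Comparison with Existing Proofs

### 3.1 Comparison with martingale proofs

Touloumis et al. (2015) place their proof in a web appendix, which we have not consulted. Their statement parallels Theorem 1 of Chen and Qin (2010), so we compare with the proof given there. That proof treats the analogues of (5) and (6) separately. For the quadratic part it computes the mean and variance of the sum of the conditional variances, checks a Lindeberg condition by a further fourth-moment calculation, and invokes Corollary 3.1 of Hall and Heyde (1980).

Here identity (A.6) replaces both calculations. It controls each conditional variance individually, so no covariances between different steps arise, and the third-moment bound follows in one line. Individual control is also what makes the martingale central limit theorem unnecessary: a plain induction suffices, without stopping or truncation.

Several ingredients are borrowed. The increments are the usual martingale differences, and the linear term has been kept inside them before, for example by Kolesár et al. (2026). The matrix $\mathbf A^2$ is the iterated kernel of Hall (1984). Approximating one summand at a time goes back to Lindeberg (1922) and, for dependent summands, to Lévy (1935); see also Billingsley (1961).

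### 3.2 Comparison with Gaussian approximation and Stein's method

Xu et al. (2014), Wang and Xu (2022) and Huang et al. (2023) obtain normality in two stages. They first prove an invariance principle that reduces the statistic to a Gaussian quadratic form. That form must then be diagonalized and shown to be asymptotically normal by a second limit theorem. Our argument is no longer than a single replacement stage, and it ends at the normal law itself.

Asymptotic normality of the quadratic part can also be deduced from the theorem of de Jong (1987), or from the bounds of Döbler and Peccati (2019), which rest on Stein's method. In that case the main work lies in the quoted theorem, and its fourth-moment or contraction conditions still have to be verified.

## 4 Discussion

We proved the central limit theorem behind the mean matrix test from two moment formulas, one identity and an induction. The contribution is the proof. We claim no priority for the weaker assumptions, since Gaussian approximation results cover similar ground. Those results also describe the non-normal limits that can occur when neither (4) nor (6) holds, which our argument does not address. Estimation of $\operatorname{tr}(\boldsymbol\Omega^2)$ is not part of the theorem and was not revisited.

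## Appendix A: Proof of Theorem 1

Let $N\ge2$. Write $|\cdot|$ for the Euclidean norm, $\|Y\|_2=(\mathrm E[Y^2])^{1/2}$ for a random variable $Y$, and $\mathbf z$ for a copy of $\mathbf z_1$.

**Step 1: Two moment formulas.** In the expansion of $(\mathbf a^T\mathbf z)^4$, any monomial containing a coordinate exactly once has mean zero. Hence, with $K=3+|B|$,

$$\mathrm E[(\mathbf a^T\mathbf z)^4]=3|\mathbf a|^4+B\sum_l a_l^4\le K|\mathbf a|^4. \tag{A.1}$$

For a symmetric matrix $\mathbf A$, a vector $\mathbf b$ and $0\le k\le N$, define

$$Q_k(\mathbf A,\mathbf b)=\sum_{i<j\le k}\mathbf z_i^T\mathbf A\mathbf z_j+\sum_{i\le k}\mathbf b^T\mathbf z_i .$$

The summands are centered. They are also uncorrelated, because of any two of them, one is linear in some $\mathbf z_i$ that is absent from the other. Thus

$$\|Q_k(\mathbf A,\mathbf b)\|_2^2=\binom k2\operatorname{tr}(\mathbf A^2)+k|\mathbf b|^2. \tag{A.2}$$

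**Step 2: Standardization.** Put $\boldsymbol\Gamma=(\mathbf P\otimes\mathbf I_r)\boldsymbol\Sigma^{1/2}$. Then $\operatorname{tr}(\mathbf X_i^T\mathbf X_j\mathbf P)=(\mathbf m+\boldsymbol\Gamma\mathbf z_i)^T(\mathbf m+\boldsymbol\Gamma\mathbf z_j)$ and $\operatorname{tr}(\mathbf M^T\mathbf M\mathbf P)=|\mathbf m|^2$, so

$$\frac{G_N-\operatorname{tr}(\mathbf M^T\mathbf M\mathbf P)}{\sigma_N}=Q_N(\mathbf A,\mathbf b),\qquad \mathbf A=\frac{2\boldsymbol\Gamma^T\boldsymbol\Gamma}{N(N-1)\sigma_N},\qquad \mathbf b=\frac{2\boldsymbol\Gamma^T\mathbf m}{N\sigma_N}.$$

The matrix $\boldsymbol\Gamma^T\boldsymbol\Gamma$ has the same eigenvalues as $\boldsymbol\Gamma\boldsymbol\Gamma^T=\boldsymbol\Omega$, and $|\boldsymbol\Gamma^T\mathbf m|^2=\mathbf m^T\boldsymbol\Sigma\mathbf m$. So (A.2) gives the formula for $\sigma_N^2$ in Section 2, and

$$\binom N2\operatorname{tr}(\mathbf A^2)+N|\mathbf b|^2=1. \tag{A.3}$$

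In particular, $N^2\operatorname{tr}(\mathbf A^2)\le4$ and $N|\mathbf b|^2\le1$. Let $\lambda$ be the largest eigenvalue of the positive semidefinite matrix $\mathbf A$. Then

$$(N\lambda)^4\le N^4\operatorname{tr}(\mathbf A^4)\le\frac{16\operatorname{tr}(\mathbf A^4)}{\operatorname{tr}^2(\mathbf A^2)}=\frac{16\operatorname{tr}(\boldsymbol\Omega^4)}{\operatorname{tr}^2(\boldsymbol\Omega^2)}, \tag{A.4}$$

and, if $\mathbf m\ne\mathbf 0$,

$$(N\lambda)^2\le\frac{N\operatorname{tr}(\mathbf A^2)}{|\mathbf b|^2}=\frac{N\operatorname{tr}(\boldsymbol\Omega^2)}{(N-1)^2\,\mathbf m^T\boldsymbol\Sigma\mathbf m}.$$

Either of the conditions (4) and (6) therefore implies

$$\delta:=2N\lambda+4\sqrt{K/N}\to0. \tag{A.5}$$

**Step 3: The conditional variances.** Write $Q_k=Q_k(\mathbf A,\mathbf b)$. For $1\le k\le N$,

$$Q_k=Q_{k-1}+\mathbf u_k^T\mathbf z_k,\qquad\text{where}\quad \mathbf u_k=\mathbf b+\mathbf A\sum_{i<k}\mathbf z_i .$$

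Let $v_k=\mathrm E|\mathbf u_k|^2=|\mathbf b|^2+(k-1)\operatorname{tr}(\mathbf A^2)$. By (A.3), $\sum_{k\le N} v_k=1$ and $v_k\le2/N$. Expanding the square gives the key identity

$$|\mathbf u_k|^2-v_k=2\,Q_{k-1}(\mathbf A^2,\mathbf{Ab})+\sum_{i<k}\left\{|\mathbf{Az}_i|^2-\operatorname{tr}(\mathbf A^2)\right\}. \tag{A.6}$$

Since $\operatorname{tr}(\mathbf A^4)\le\lambda^2\operatorname{tr}(\mathbf A^2)$ and $|\mathbf{Ab}|\le\lambda|\mathbf b|$, formulas (A.2) and (A.3) give $\|Q_{k-1}(\mathbf A^2,\mathbf{Ab})\|_2\le\lambda$.

The last sum in (A.6) has fewer than $N$ i.i.d. centered terms. If $\mathbf a_l^T$ are the rows of $\mathbf A$, then by (A.1) each term has standard deviation at most

$$\big\||\mathbf{Az}|^2\big\|_2\le\sum_l\big\|(\mathbf a_l^T\mathbf z)^2\big\|_2\le\sqrt K\operatorname{tr}(\mathbf A^2)\le4\sqrt K/N^2 .$$

Consequently,

$$\big\||\mathbf u_k|^2-v_k\big\|_2\le\frac\delta N,\qquad\text{and so}\qquad \mathrm E|\mathbf u_k|^3\le\big\||\mathbf u_k|^2\big\|_2^{3/2}\le\left(\frac{2+\delta}N\right)^{3/2}. \tag{A.7}$$

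**Step 4: The characteristic function.** Let $\psi(\mathbf a)=\mathrm E[e^{\mathrm i\mathbf a^T\mathbf z}]$. The variable $\mathbf a^T\mathbf z$ has the same first two moments as $\mathrm N(0,|\mathbf a|^2)$. By (A.1) and $K\ge3$, both have third absolute moment at most $K^{3/4}|\mathbf a|^3\le K|\mathbf a|^3$. The Taylor bound $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^3/6$ therefore gives $|\psi(\mathbf a)-e^{-|\mathbf a|^2/2}|\le K|\mathbf a|^3/3$. Hence, for every $v\ge0$,

$$\big|\psi(\mathbf a)-e^{-v/2}\big|\le\frac12\big||\mathbf a|^2-v\big|+\frac K3|\mathbf a|^3 .$$

Fix a real $t$ and put $\varphi_k=\mathrm E[e^{\mathrm itQ_k}]$. Since $\mathbf z_k$ is independent of $(Q_{k-1},\mathbf u_k)$, we have $\varphi_k=\mathrm E[e^{\mathrm itQ_{k-1}}\psi(t\mathbf u_k)]$. By the last display and (A.7),

$$\big|\varphi_k-e^{-t^2v_k/2}\varphi_{k-1}\big|\le\mathrm E\big|\psi(t\mathbf u_k)-e^{-t^2v_k/2}\big|\le\frac{t^2\delta}{2N}+\frac{K|t|^3}3\left(\frac{2+\delta}N\right)^{3/2}.$$

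Now $\varphi_0=1$, and the factors $e^{-t^2v_k/2}$ are at most one and have product $e^{-t^2/2}$. Iterating over $k=1,\ldots,N$ yields

$$\big|\varphi_N-e^{-t^2/2}\big|\le\frac{t^2\delta}2+\frac{K|t|^3(2+\delta)^{3/2}}{3\sqrt N}. \tag{A.8}$$

By (A.5), the right-hand side tends to zero for every $t$. Pointwise convergence of characteristic functions to $e^{-t^2/2}$ implies convergence in distribution to $\mathrm N(0,1)$ (Lévy's continuity theorem), which proves the first assertion. The second is the case $\mathbf m=\mathbf 0$. $\qquad\blacksquare$
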